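# Information transfer in a two-layer threshold-linear network: a short proof of the replica symmetric formula at large noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Prete and Treves used replicas to evaluate the information that $M$ threshold-linear units, driven through random weights by $N$ gaussian units, carry about a continuous+discrete stimulus. They proposed their formula for the initial rise of the information, that is, for large input noise. Here we prove it in that regime. Let $N$ and the mean number of connections per unit diverge, with $M/N$ bounded. In units of the input noise, let the mean rates be bounded and let the threshold and the positive output noise be fixed. Then the ratio of the true information to the formula tends to one whenever $M\Delta\to0$, where $\Delta$ is the signal-to-noise ratio of one input unit. The proof uses an exact sum rule, the removal of one output unit and the Brascamp–Lieb inequality. It needs no interpolation and no preliminary proof of self-averaging. When $M/N$ has a positive limit, we show that the condition $M\Delta\to0$ is also necessary. Finally, we show that the equivocation part of the formula is asymptotically exact at any fixed $\Delta$.

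## I. INTRODUCTION

A population of neurons may code both for a direction and for a discrete attribute, such as the type of a movement. Other neurons read this code through noisy synapses and thresholds, and some information is lost on the way. A simple model of the loss has random synapses and threshold-linear output units.

Del Prete and Treves studied this model [1] after treating the input layer alone [2]. Their main result expresses the information as a difference between two replica symmetric saddle points. They stressed that it retains only the part of the input information linear in $N$, and that it should be read as a large noise result describing the initial rise. The calculation assumes replica symmetry and a continuation in the number of replicas, and we know of no proof of its outcome. Is the formula correct in the regime for which it was proposed? Where does that regime end? Can it be reached without the usual machinery of rigorous mean field theory?

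We work in the limit of many inputs and many connections per unit, with $M/N$ and the mean rates bounded, and with a fixed threshold and a fixed positive ratio of output to input noise. We prove that the formula is asymptotically exact whenever $M\Delta\to0$, where $\Delta$ is the signal-to-noise ratio of an input unit. This includes the case of finite $M$. If $M/N$ has a positive limit, the formula fails outside this regime, so the restriction cannot be removed.

The proof occupies Sections III and IV and has three steps. At large noise the information is determined by the variance of the input given the output. An exact sum rule expresses this variance as a sum over output units. Removing one unit then turns the sum rule into a scalar equation. Section V treats limiting cases and the range of validity, and is not needed for the proof.

The transfer function enters through two properties. Its likelihood is log-concave, which lets us use the Brascamp–Lieb inequality, our only tool beyond textbook probability. It also makes the scalar equation monotone, so that self-averaging is obtained together with the solution.

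## II. THE MODEL

The stimulus $S=(\vartheta,s)$ is uniform on the circle times $\{1,\dots,K\}$. The input rates are $\eta_j=\tilde\eta_j(S)+\sigma x_j$, with independent standard gaussian $x_j$ and

$$
\tilde\eta_j(\vartheta,s)=\varepsilon_s^j\,\eta^0\cos^{2m}\frac{\vartheta-\vartheta_j^0}{2}+(1-\varepsilon_s^j)\,\eta^f .\tag{1}
$$

Here $m\ge0$ is an integer, the $\vartheta^0_j$ are uniform, and the $\varepsilon^j_s\in[0,1]$ have a common law $\varrho$. The outputs are

$$
\xi_i=[\xi^0+h_i+\delta_i]^+,\qquad h_i=\sum_j w_{ij}\eta_j,\qquad w_{ij}=c_{ij}J_{ij}.\tag{2}
$$

The $J_{ij}$ and $\delta_i$ are centered gaussians of variances $\sigma_J^2$ and $\sigma_\delta^2$, and $c_{ij}\in\{0,1\}$ has mean $C/N$. All these random ingredients are independent. The tuning curves and the matrix $W=(w_{ij})$ are quenched. We call $I$ the mutual information between $S$ and $\xi$, in nats, averaged over the quenched variables. The symbol $\mathbb E$ averages over everything.

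By rescaling $\eta$ and $\xi$ we set $\sigma=1$ and $C\sigma_J^2=1$. Then $\mathbb Ew_{ij}^2=1/N$, and the output noise has variance $\nu$, equal to $\sigma_\delta^2/(C\sigma_J^2\sigma^2)$ in the original units. With $S'$ an independent stimulus, put

$$
\Lambda_1=\mathbb E\,\tilde\eta_j(S)^2,\qquad \Lambda_2=\mathbb E\,\tilde\eta_j(S)\tilde\eta_j(S'),\qquad \Delta=\Lambda_1-\Lambda_2 .\tag{3}
$$

We exclude the trivial case $\Delta=0$. At fixed $K$, $m$, $\varrho$ and $\eta^f/\eta^0$, the quantity $\Delta$ is proportional to $(\eta^0/\sigma)^2$, and

$$
\tilde\eta_j(S)=\mu+u_j(S),\qquad u_j=\sqrt\Delta\,U_j .\tag{4}
$$

The $U_j$ are independent copies of a fixed random function with $|U|\le U_{\max}$ and $\mathbb E\operatorname{Var}_SU=1$. The law of $U(S)$ is centered and is the same for every $S$. We treat the constant $\mu$ as a free parameter, which also covers a weak modulation of a finite baseline.

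Throughout, the limit is

$$
N\to\infty,\quad C\to\infty;\qquad r=M/N,\ \mu,\ \Delta\ \text{ bounded};\qquad \nu>0,\ \xi^0\ \text{ fixed}.\tag{5}
$$

The number $M\ge1$ may stay finite, and $C\le N$ may grow arbitrarily slowly. Large $C$ is what makes the average over the connections gaussian, as it is taken to be in [1]. By passing to subsequences we may assume that $r$, $\mu$ and $\Delta$ converge.

## III. ANALYTICAL REDUCTION OF THE MUTUAL INFORMATION

We compare the network with a reference network that receives no stimulus, $\eta_j=\mu+x_j$. Averages now refer to this network. Write $\langle\cdot\rangle$ for the average conditional on $(W,\xi)$, and set

$$
\hat x=\langle x\rangle,\qquad V=\frac1N\langle|x-\hat x|^2\rangle .
$$

Let $\Pi$ be the orthogonal projector on the span of the rows of $W$. Presenting $S$ has the same effect on the output as shifting $x$ by $\Pi u(S)$. The likelihood ratio of the output with respect to the reference is therefore

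$$
L_S=\big\langle e^{\Pi u(S)\cdot x-|\Pi u(S)|^2/2}\big\rangle .
$$

If $\bar L$ is its average over $S$, then

$$
I=\mathbb E\,[f(L_S)-f(\bar L)],\qquad f(t)=t\ln t-t+1 .\tag{6}
$$

Suppose that $M\Delta\to0$. Let $\gamma$ be an independent standard gaussian vector and $\theta=1/(4U_{\max}^2M\Delta)$. Hoeffding's lemma gives

$$
\mathbb E\,e^{\theta|\Pi u|^2}=\mathbb E\,e^{\sqrt{2\theta}\,u\cdot\Pi\gamma}\le\mathbb E\,e^{|\Pi\gamma|^2/4M}\le\Big(1-\frac1{2M}\Big)^{-M/2}\le\sqrt2 .\tag{7}
$$

For a fixed vector $k$, the variable $\ell=e^{k\cdot x-|k|^2/2}$ satisfies

$$
\|\ell-1\|_3\le \text{const}\,|k|e^{3|k|^2},\qquad \|\ell-1-k\cdot x\|_2^2=e^{|k|^2}-1-|k|^2 .
$$

Conditional averages contract these norms. Moreover $\Pi\hat x=\hat x$, since the output does not depend on $(1-\Pi)x$. Hence, by (7),

$$
\|L_S-1\|_3=O(\sqrt{M\Delta}),\qquad \|L_S-1-u(S)\cdot\hat x\|_2=O(M\Delta).
$$

The first bound also holds for $\bar L$. Since $|f(t)-(t-1)^2/2|\le|t-1|^3$ for $t\ge0$, eq. (6) equals $\frac12\mathbb E\operatorname{Var}_S(u(S)\cdot\hat x)$ up to $O((M\Delta)^{3/2})$. The $u_j$ are centered, and independent of each other and of $\hat x$. Thus

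$$
I=\frac\Delta2\,\mathbb E|\hat x|^2+O\big((M\Delta)^{3/2}\big),\qquad \mathbb E|\hat x|^2=N(1-\mathbb EV).\tag{8}
$$

We now derive the sum rule for $V$. Given $W$, the gaussian vectors

$$
Z=Wx+\delta,\qquad T=x-W^{\mathsf T}\delta/\nu
$$

are uncorrelated, hence independent. The output is a function of $Z$, and

$$
x=(1+W^{\mathsf T}W/\nu)^{-1}(T+W^{\mathsf T}Z/\nu).
$$

Conditioning on $\xi$ therefore leaves the covariance between $x$ and $T$ unchanged, and equal to the identity matrix. Taking its trace gives, for every realization,

$$
V+\frac1N\sum_{i=1}^Md_i=1,\qquad d_i=\frac{\langle h_i\rangle\langle\delta_i\rangle-\langle h_i\delta_i\rangle}{\nu}.\tag{9}
$$

The output units are exchangeable, so (8) becomes

$$
I=\frac{M\Delta}2\,\mathbb E\,d_M+O\big((M\Delta)^{3/2}\big).\tag{10}
$$

## IV. SOLUTION WITHOUT REPLICAS

It remains to evaluate $\mathbb Ed_M$. For later use we allow any reference input $\eta=b+x$ with $b$ deterministic, $1+|b|^2/N\to z_0$ and $\sum_jb_j^4=O(N)$. Eq. (9) is unaffected. For eq. (10) we need $b_j=\mu$ and $\Delta\to0$, in which case $z_0=\lim(1+\Lambda_1)$.

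*A single output unit.* Let $h$ have law $\pi$, let $\delta\sim\mathcal N(0,\nu)$ be independent of it, and put $Y=[\xi^0+h+\delta]^+$. Let $P$ be the density of $Y$ with respect to Lebesgue measure plus a unit mass at $0$. Define

$$
\mathcal D(\pi)=\frac1\nu\,\mathbb E\big[h\,\mathbb E(\delta|Y)\big],\qquad \mathcal H(\pi)=-\mathbb E\ln P(Y).\tag{11}
$$

Both functionals are bounded in modulus by $\text{const}\,(1+\mathbb Eh^2)^{1/2}$, and are weakly continuous on each compact set $\{\pi:\mathbb Eh^2\le\rho\}$.

To see this, let $g>0$ be the density of $\xi^0+h+\delta$. Then $\mathbb E(\delta|Y)/\nu$ equals $-g'(Y)/g(Y)$ if $Y>0$, and $-g(0)/P(0)$ if $Y=0$. If $\pi_n\to\pi$, realize $h_n\to h$ almost surely, with the same $\delta$. The gaussian convolutions $g_n$ and $g_n'$ converge locally uniformly and $P_n(0)\to P(0)$, so both integrands in (11) converge almost surely. Their $L^{4/3}$ norms obey the stated bound, which gives uniform integrability. For the first integrand this is Hölder's inequality. For the second, $g$ is bounded, so $g\ln^2g\le\text{const}\sqrt g$, and $(\int\sqrt g)^2\le\text{const}\int(1+y^2)g(y)\,dy$.

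Now take $\pi=\mathcal N(\bar h,v)$, and put $p=\nu+v$ and $a=(\xi^0+\bar h)/\sqrt p$. Let $\phi$ and $\Phi$ be the standard gaussian density and distribution function. Regressing $h$ and $\delta$ on their sum, and separating $Y>0$ from $Y=0$, gives

$$
\begin{aligned}
\mathcal D&=\frac vp\,\psi(a),\qquad \psi(a)=\Phi(a)-a\phi(a)+\frac{\phi(a)^2}{\Phi(-a)},\\
\mathcal H&=\tfrac12\Phi(a)\ln(2\pi e\,p)-\tfrac12a\phi(a)-\Phi(-a)\ln\Phi(-a).
\end{aligned}\tag{12}
$$

Here $0<\psi\le1$, because $\psi$ is the variance of the conditional mean of $(h-\bar h+\delta)/\sqrt p$ given $Y$.

For $0\le v\le z_0$, set $q=z_0-v$ and average over $\bar h=t\sqrt q$, with $t$ standard gaussian. We write

$$
F(v)=\frac{\mathbb E_t\psi(a)}p,\qquad D(v)=\mathbb E_t\mathcal D=vF(v),\qquad \mathbb E_t\mathcal H=\Gamma(v)+\Gamma_0 .\tag{13}
$$

With $a_0=\xi^0/\sqrt{p+q}$, which does not depend on $v$, the constant is $\Gamma_0=\frac12\Phi(a_0)\ln 2\pi e$, and

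$$
\Gamma(v)=\frac12\Phi(a_0)\ln p-\frac{p\,a_0\phi(a_0)}{2(p+q)}-\mathbb E_t\,\Phi(-a)\ln\Phi(-a).\tag{14}
$$

This is the function $\Gamma_1$ of [1].

By gaussian integration by parts, $d/dv$ acts under $\mathbb E_t$ as the operator $\mathcal L=\partial_p-\frac12\partial_{\bar h}^2$. Applied to the three terms of $\mathcal H$, it gives the three terms of $\psi/2p$.

To apply it to $\psi$, introduce

$$
R(a)=\frac{\phi(a)}{\Phi(-a)}-a=\mathbb E(t-a\,|\,t>a)>0 .
$$

Its derivative is $R'=(R+a)R-1=-\operatorname{Var}(t\,|\,t>a)$, which lies in $(-1,0)$. We have $\psi=\Phi+\phi R$ and $\psi'=\phi R^2$, so

$$
\mathcal L\psi=-\frac{\psi''+a\psi'}{2p}=-\frac{\phi RR'}p\in\Big[0,\frac\psi p\Big].
$$

Consequently

$$
2\Gamma'=F,\qquad -\nu^{-2}\le F'\le0,\qquad D\ \text{is increasing}.\tag{15}
$$

In particular the equation

$$
v_A+rD(v_A)=1\tag{16}
$$

has exactly one solution. It lies in $(0,1]$ and depends continuously on $r$ and $z_0$.

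*Removing one output unit.* We use the Brascamp–Lieb inequality ([3], Theorem 4.1) in the following form. If a probability density on $\mathbb R^N$ is proportional to $e^{-|x|^2/2-E(x)}$, with $E$ convex and $C^2$, then the variance of a $C^1$ function is at most the mean of its squared gradient.

The law of $x$ given any set of outputs has this form. An active unit contributes a gaussian factor, and a silent unit contributes the log-concave factor $\Phi(-(\xi^0+h_i)/\sqrt\nu)$. So the conditional covariance matrix is at most the identity. It follows that $0\le V\le1$ and, by Cauchy–Schwarz, that $\mathbb Ed_M^2\le1/\nu$.

Let a prime denote conditioning on $W$ and on the first $M-1$ outputs only. The primed law of $x$ is independent of the last row $w$ of $W$. If $y$ and $y^*$ are independent samples of $x-\hat x'$ under this law, the same inequality gives

$$
\big\langle(|y|^2/N-V')^2\big\rangle'\le\frac4N,\qquad \big\langle(y\cdot y^*/N)^2\big\rangle'\le\frac1N .\tag{17}
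$$

The last output hardly changes $V$. Let $X(\zeta)$ be the primed mean of $x$ given also $h_M+\delta_M=\zeta$. Its derivative is a conditional covariance matrix, again at most the identity, applied to $w/\nu$. Thus $X$ has Lipschitz constant at most $|w|/\nu$. The primed variance of $h_M+\delta_M$ is at most $|w|^2+\nu$, and $\hat x$ is a conditional average of $X$. Therefore

$$
\mathbb E|\hat x-\hat x'|^2\le\nu^{-2}\,\mathbb E\big[|w|^2(|w|^2+\nu)\big]=O(1).
$$

Since $NV=\langle|x-\hat x'|^2\rangle-|\hat x-\hat x'|^2$, eq. (17) yields

$$
\mathbb E(V-V')^2\le\mathbb E|V-V'|\to0 .\tag{18}
$$

Let $\pi$ now be the primed law of $h_M$, whose mean is $\bar h=w\cdot\langle\eta\rangle'$. By (9) and (11), averaging $d_M$ over the last output gives exactly $\mathcal D(\pi)$.

We show that $\pi$ is nearly gaussian, by the classical argument for random projections [4]. Comparing characteristic functions factor by factor gives, for any vector $k$,

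$$
\Big|\mathbb E_we^{iw\cdot k}-e^{-|k|^2/2N}\Big|\le\frac1{8CN}\sum_jk_j^4 .\tag{19}
$$

If $k$ is a fixed multiple of $y$, $y-y^*$ or $\langle\eta\rangle'$, the right side has mean $O(1/C)$, by Jensen's inequality. Expanding the square and using (17), we find for each real $\omega$

$$
\mathbb E\,\Big|\langle e^{i\omega w\cdot y}\rangle'-e^{-\omega^2V'/2}\Big|^2\to0 .
$$

The $L^2(\phi(\omega)d\omega)$ distance between characteristic functions metrizes weak convergence. So the distance between $\pi$ and $\mathcal N(\bar h,V')$ tends to zero in probability. Both laws have second moments of bounded mean. Uniform continuity on the compact sets above, together with the square-root bound, lets us replace one law by the other in $\mathcal D$ and $\mathcal H$, with an error vanishing in $L^1$.

Finally, $|\langle\eta\rangle'|^2/N+V'=\langle|\eta|^2\rangle'/N\to z_0$ in $L^1$. By (19), along any subsequence on which $V'$ converges in law to some $V_\infty$, the pair $(V',\bar h)$ converges in law to $(V_\infty,t\sqrt{z_0-V_\infty})$, with $t$ independent of $V_\infty$. Hence, for every continuous function $\chi$ on $[0,1]$,

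$$
\mathbb E[\chi(V')d_M]=\mathbb E[\chi(V')D(V')]+o(1),\qquad \mathbb E\mathcal H(\pi)=\mathbb E\Gamma(V')+\Gamma_0+o(1).\tag{20}
$$

*Self-consistency.* Multiply the sum rule (9) by $V-v_A$ and average. By exchangeability, (18), (20) and (16),

$$
\begin{aligned}
0&=\mathbb E\big[(V-v_A)(V-1+r\,d_M)\big]\\
&=\mathbb E(V'-v_A)^2+r\,\mathbb E\big[(V'-v_A)(D(V')-D(v_A))\big]+o(1).
\end{aligned}
$$

Both terms are nonnegative, because $D$ is increasing. Therefore

$$
V,\,V'\to v_A\ \text{ in }L^2,\qquad \mathbb Ed_M\to D(v_A).\tag{21}
$$

When $M\Delta\to0$, eq. (10) now gives

$$
I=\frac{M\Delta}2\,\big[D(v_A)+o(1)\big].\tag{22}
$$

*The replica symmetric expression.* In the notation of [1], put $z_0=1+\Lambda_1$, $v=z_0-z_1$ and $\lambda=2\tilde z_1$. The saddle point equations (34) of that paper read

$$
\lambda_{A,B}=2r\,\Gamma'(v_{A,B}),\qquad v_A=\frac1{1+\lambda_A},\qquad v_B=\frac1{1+\lambda_B}+\frac\Delta{(1+\lambda_B)^2},\tag{23}
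$$

where the first is printed there with the derivative written out. Its final formula (35) reads, in nats,

$$
\begin{aligned}
\frac{I_{RS}}N&=G(v_B,\lambda_B)-G(v_A,\lambda_A)+\frac{\Delta\lambda_B}{2(1+\lambda_B)},\\
G(v,\lambda)&=r\Gamma(v)-\frac{\lambda v}2+\frac12\ln(1+\lambda).
\end{aligned}\tag{24}
$$

By (15), $\lambda=rF(v)$ and $\lambda v=rD(v)$. So the $A$ equations reduce to (16), and the $B$ equations reduce to

$$
v_B+rD(v_B)=1+\frac\Delta{1+rF(v_B)} .
$$

A solution exists in $[0,1+\Delta]\subset[0,z_0]$, by the intermediate value theorem. By (15), every solution satisfies

$$
0\le v_B-v_A\le\Delta,\qquad 0\le\lambda_A-\lambda_B\le r\Delta/\nu^2 .
$$

Along the curve $\lambda=rF(v)$ from $A$ to $B$,

$$
dG=\frac{1-v-rD(v)}{2(1+\lambda)}\,d\lambda ,
$$

where the numerator lies in $[-\Delta,0]$ and $d\lambda\le0$. Writing $G_A$ and $G_B$ for the two values, we get $0\le G_B-G_A\le\Delta(\lambda_A-\lambda_B)/2$.

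Next put

$$
\kappa=\frac{\lambda_A}{1+\lambda_A}=1-v_A=rD(v_A).
$$

Then $0\le\kappa-\lambda_B/(1+\lambda_B)\le\lambda_A-\lambda_B$. Inserting both estimates in (24) gives

$$
\Big|I_{RS}-\frac{M\Delta}2D(v_A)\Big|\le\frac{M\Delta^2}{2\nu^2}.\tag{25}
$$

Since $D(v_A)$ stays bounded away from zero, (22) and (25) prove the result.

**Theorem.** *In the limit (5), with $M\Delta\to0$, the mutual information satisfies*

$$
I/I_{RS}\to1,\tag{26}
$$

*where $I_{RS}$ is the expression (24) evaluated at any solution of (23) with $0\le v_{A,B}\le z_0$. Such a solution always exists.*

## V. LIMITING CASES AND RANGE OF VALIDITY

The expansion (8) also applies when the input itself is observed, with $\hat x=x$. It shows that each input unit initially carries $\Delta/2$. In the regime of the theorem each output unit carries a fraction $D(v_A)$ of this amount. The fraction depends only on $r$, $\nu$, $\xi^0$ and the baseline $\mu$, which vanishes when $\eta^0/\sigma\to0$ at fixed $\eta^f/\eta^0$. The relative loss is then the same for continuous, discrete and mixed stimuli, in agreement with the numerical findings of [1]. The fraction decreases with $r$, by (16). It increases with $\xi^0$, by (16) and $\psi'>0$.

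The linear limit follows directly. As $r\to0$ we have $\lambda_{A,B}=O(r)$, $v_A\to1$ and $v_B\to1+\Delta$, and the terms of (24) not containing $\Gamma$ add up to $O(r^2)$. As $\xi^0\to\infty$ we have $\Gamma\to\frac12\ln p$ and $F\to1/p$. Hence

$$
\lim_{r\to0}\lim_{\xi^0\to\infty}\frac{I_{RS}}M=\frac12\ln\Big(1+\frac\Delta{1+\nu}\Big).\tag{27}
$$

Eq. (45) of [1] has $\nu/2$ in place of $\nu$. This does not affect its conclusion that the input value $\Delta/2$ is recovered for small $\nu$ and $\Delta$.

That conclusion does not require small $r$. At $\xi^0=\infty$, eq. (16) becomes $(1-\kappa)(r-\kappa)=\nu\kappa$. So $\kappa\to\min(r,1)$ when $\xi^0\to\infty$ and then $\nu\to0$, both after the limit (5).

*The entropies at finite noise.* The same argument gives the function $G$ itself. Following Reeves and Pfister [5], we add the outputs one at a time. For an input $b+x$, the entropy of $\xi$ given $W$ is a sum of $M$ uniformly bounded terms $\mathbb E\mathcal H(\pi)$. By (20) and (21), the $i$-th term tends to $\Gamma(v_A(r'))+\Gamma_0$ when $i/N\to r'$. Stationarity gives $dG_A/dr=\Gamma(v_A)$, and $G_A=0$ at $r=0$. By dominated convergence, the entropy divided by $N$ tends to $G_A+r\Gamma_0$.

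Now take $b=\tilde\eta(S)$. It meets our conditions almost surely, with $z_0=1+\Lambda_1$, and the bound on $\mathcal H$ lets us average over it. Thus, for any fixed $\Delta$, the equivocation satisfies

$$
\frac1N\,\mathbb E\,H(\xi|S)\to G(v_A,\lambda_A)+r\Gamma_0 .\tag{28}
$$

To interpret the $B$ terms, replace the stimulus by a standard gaussian vector $\gamma$, with $\tilde\eta_j=\sqrt{\Lambda_2}+\sqrt\Delta\,\gamma_j$. This ensemble has the same moments (3) and the same limit (28). Its unconditioned input is gaussian with variance $1+\Delta$, so after rescaling the same argument gives the entropy of the responses. The only change is that $\ln(1+\lambda)$ becomes $\ln(1+(1+\Delta)\lambda)$. For this ensemble, at any fixed $\Delta$,

$$
\frac IN\to G(v,\lambda)-G(v_A,\lambda_A)+\frac12\ln\Big(1+\frac{\Delta\lambda}{1+\lambda}\Big),\tag{29}
$$

evaluated at the unique stationary point in $(v,\lambda)$.

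The last term is the information in one input unit whose noise variance has been raised to $1+1/\lambda$. Replacing it by its linear term turns (29) into (24), and its stationarity conditions into (23). This makes explicit the truncation of the input information described in [1].

*Beyond the initial rise.* Return to the stimuli (1), and let $r$ have a positive limit. Let $I_{\rm in}(\tau)$ be the information in the $N$ input units when their noise variance is $\tau$. If $N\Delta\to\beta\in(0,\infty)$, then

$$
I-I_{\rm in}(1/\kappa)\to0 .\tag{30}
$$

To prove this, compare two observations of the reference input: the output $\xi$, and $\eta$ plus independent gaussian noise of variance $1/\kappa-1$. For either observation, independent conditional samples $x^1,x^2,\dots$ are marginally standard gaussian and satisfy

$$
x^k\cdot x^l/N\to\kappa+(1-\kappa)\delta_{kl}\quad\text{in probability}.
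$$

For $\xi$ this holds because $|x^1-x^2|^2/N\to2v_A$, by (21) and the unprimed form of (17). For the other observation it is the law of large numbers.

In both cases (6) holds with $L_S=\langle\ell_S\rangle$, where $\ell_S(x)=e^{u(S)\cdot x-|u(S)|^2/2}$ has bounded moments of every positive order. With independent stimuli $S_k$, replace $L_S$ and $\bar L$ by

$$
\frac1n\sum_{k\le n}\ell_S(x^k)\qquad\text{and}\qquad\frac1n\sum_{k\le n}\ell_{S_k}(x^k).
$$

The errors are $O(n^{-1/2})$ in $L^2$. By the moment bounds, the resulting error in (6) vanishes as $n\to\infty$, uniformly in $N$.

Now fix $n$ and the stimuli, which may coincide, and put $Q(S,S')=\mathbb EU(S)U(S')$. Then $|u(S_k)|^2\to\beta Q(S_k,S_k)$. Given the samples, $(u(S_k)\cdot x^k)_{k\le n}$ is a sum of $N$ independent centered vectors, and $\Delta^{3/2}\sum_j|x_j^k|^3\to0$ in probability. By Lyapunov's theorem its limit is gaussian, with covariance

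$$
\beta\,Q(S_k,S_l)\,[\kappa+(1-\kappa)\delta_{kl}].
$$

This limit is the same for the two observations, and uniform integrability gives (30).

We can now show that the condition of the theorem is necessary. For each $s$, eq. (1) is a trigonometric polynomial of degree $m$ in $\vartheta$. The vectors $\tilde\eta(S)$ therefore span at most $n_0=K(2m+1)$ dimensions. The gaussian bound on entropy and Jensen's inequality give

$$
I_{\rm in}(\tau)\le\frac{n_0}2\ln\Big(1+\frac{N\Delta}{n_0\tau}\Big).\tag{31}
$$

If $N\Delta\to\beta\in(0,\infty)$, then (25), (30) and (31) imply $\limsup I<\kappa\beta/2=\lim I_{RS}$.

If $N\Delta\to\infty$, then $I\le I_{\rm in}(1)=O(\ln(N\Delta))$. On the other hand, $G_B\ge G_A$ and $\lambda_B\ge rF(z_0)$ give $I_{RS}\ge\text{const}\,N\Delta$, so $I/I_{RS}\to0$.

Passing to subsequences, we conclude that *in the limit (5), when $M/N$ has a positive limit, $I/I_{RS}\to1$ if and only if $M\Delta\to0$.* In particular, (24) is not the limit of $I/N$ at fixed noise, as its authors anticipated.

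## VI. DISCUSSION

We have proved the formula of Del Prete and Treves in the large noise regime for which it was proposed, under the conditions (5). For layers of comparable size, eq. (30) also describes the departure from the initial rise, which they left open. The output layer then acts as a renormalization of the input noise, $\sigma^2\to\sigma^2/\kappa$.

The calculation in [1] continued earlier replica studies of threshold-linear layers [6]. A replica-free treatment was later given for a single population [7]. Expansions of the information at weak signal, such as (8), are classical [8]. The identity $2\Gamma'=F$ is a form of de Bruijn's identity, and the argument for (30) is in the spirit of Le Cam's local asymptotic normality [9].

The closest rigorous work follows two lines. Barbier, Krzakala, Macris, Miolane and Zdeborová [10] obtain entropies and estimation errors for general priors and transfer functions, and a two-layer extension is given in [11]. For dense weights, the limiting values of $V$ and of the entropies found here are instances of their formulas. Their method is adaptive interpolation, supported by concentration estimates for the free energy and the overlap.

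The second line exploits log-concavity, following Shcherbina and Tirozzi and Talagrand [12], and our use of the Brascamp–Lieb inequality comes from there. It includes cavity analyses of Bayesian regression [13,14]. The analysis in [14] removes both an observation and a variable, and assumes that the resulting equations have a unique solution. A recent solution of the Shcherbina–Tirozzi model avoids such an assumption by matching interpolation bounds [15].

These works cover situations that ours does not, and we use none of their results. The present proof is shorter for two reasons. First, the sum rule (9) makes it unnecessary to remove an input unit. It is a nonlinear analogue of the trace identity used for sample covariance matrices and in robust regression [16]. Second, the sum rule holds for each realization and its limiting form is monotone. One multiplication by $V-v_A$ therefore replaces the concentration estimates over the disorder.

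We have not obtained a rate of convergence, and we reach zero output noise only after taking $N\to\infty$. Bounded connectivity would require a different formula. Already for one linear output, $\mathbb E|\hat x|^2=\mathbb E[|w|^2/(\nu+|w|^2)]$, which stays below the predicted $1/(1+\nu)$ unless $|w|^2$ concentrates. A threshold in the input layer would also need a new argument, since the sum rule relies on gaussian input noise.

## References

[1] V. Del Prete and A. Treves, *Replica symmetric evaluation of the information transfer in a two-layer network in presence of continuous+discrete stimuli*, arXiv:cond-mat/0107587. Equation numbers refer to the revised version, arXiv:cond-mat/0202315.

[2] V. Del Prete and A. Treves, *A theoretical model of neuronal population coding of stimuli with both continuous and discrete dimensions*, arXiv:cond-mat/0103286.

[3] H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

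[4] V. N. Sudakov, Soviet Math. Dokl. **19**, 1578 (1978); P. Diaconis and D. Freedman, Ann. Statist. **12**, 793 (1984).

[5] G. Reeves and H. D. Pfister, IEEE Trans. Inf. Theory **65**, 2252 (2019).

[6] A. Treves, J. Comput. Neurosci. **2**, 259 (1995); S. Schultz and A. Treves, arXiv:cond-mat/9709219.

[7] V. Del Prete, *A replica free evaluation of the neuronal population information with mixed continuous and discrete stimuli: from the linear to the asymptotic regime*, arXiv:cond-mat/0301457.

[8] I. A. Ibragimov and R. Z. Khas'minskii, Problems Inform. Transmission **8**, 290 (1972); V. V. Prelov and S. Verdú, IEEE Trans. Inf. Theory **50**, 1567 (2004).

[9] L. Le Cam and G. L. Yang, *Asymptotics in Statistics*, 2nd ed. (Springer, 2000).

[10] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, *Optimal errors and phase transitions in high-dimensional generalized linear models*, arXiv:1708.03395.

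[11] M. Gabrié, A. Manoel, C. Luneau, J. Barbier, N. Macris, F. Krzakala and L. Zdeborová, *Entropy and mutual information in models of deep neural networks*, arXiv:1805.09785.

[12] M. Shcherbina and B. Tirozzi, Commun. Math. Phys. **234**, 383 (2003); M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I (Springer, 2011), Chapter 3.

[13] J. Barbier, W.-K. Chen, D. Panchenko and M. Sáenz, *Performance of Bayesian linear regression in a model with mismatch*, arXiv:2107.06936.

[14] M. Sáenz and P. Sur, *Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out*, arXiv:2601.00091.

[15] F. Camilli, P. Contucci and E. Mingione, *The replica-symmetric formula for the Shcherbina–Tirozzi model*, arXiv:2612.04291.

[16] J. W. Silverstein and Z. D. Bai, J. Multivariate Anal. **54**, 175 (1995); N. El Karoui, D. Bean, P. J. Bickel, C. Lim and B. Yu, Proc. Natl. Acad. Sci. USA **110**, 14557 (2013).
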